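# The Exact Price of Collaboration in Online Personalized Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $A$ agents that each estimate the mean of their own sub-Gaussian data stream and may query one running average per step. Pooling among agents of equal mean can be $A$ times faster than local estimation, but it delays agents whose mean is close to that of a crowd without being equal to it. We determine how much of this delay is unavoidable, with the exact leading constant as $A\to\infty$. Every algorithm with a polynomial speed-up slows down some class of any size below a sharp threshold of order $\sqrt{A\ln\ln A}$. For small classes, the slowdown is of order $\ln\ln A$. We give one algorithm that matches this bound for all class sizes below the threshold, loses nothing to first order above it, and attains the oracle speed-up. It knows neither the gaps nor the class sizes. We also treat the expected convergence time, for which the threshold moves to $\sqrt{A\ln A}$.

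## 1 Introduction

Asadi et al. (2022) introduced *online personalized mean estimation*. Agents receive samples from personal distributions, some of which have the same mean, and try to learn faster by querying each other. Their algorithm ColME is optimistic: an agent pools with every peer that it has not yet ruled out. At high accuracy, this divides the estimation time by roughly the size of the agent's class. At moderate accuracy, it can be much worse than ignoring the other agents. In their experiment with accuracy $0.1$, the analyzed variant needs 405 steps on average, against 41 for local estimation.

The first open direction in that work asks for a conservative algorithm that avoids this early bias, and suggests that it would typically require knowledge of the gaps between the means. This raises a basic question: *can an algorithm keep the collaborative speed-up without being slower than local estimation?*

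We show that the answer depends on how many agents share one's mean. For unit-variance Gaussian data, local estimation reaches accuracy $\epsilon$ with risk $\delta$ in time about $c_\delta/\epsilon^2$. Define

$$\psi(x)=e^x-1-x,\qquad \rho(m)=\min\Big\{2\ln\ln A,\ \psi^{-1}\Big(\frac{2A\ln\ln A}{m^2}\Big)\Big\},\qquad m^\star=\sqrt{\frac{2A\ln\ln A}{\psi(c_\delta)}}. \tag{1}$$

Suppose that an algorithm gains even a factor $A^{0.01}$ when all agents are identical. We prove that for each $m\le m^\star$, it needs time $(1-o(1))\rho(m)/\epsilon^2$ at some accuracy $\epsilon$, for some agent whose class has at least $m$ members. Conversely, we design an algorithm with the full oracle speed-up whose time is at most $(1+o(1))\max\{c_\delta,\rho(m)\}/\epsilon^2$ for all such agents, whatever the gaps.

Since $\rho(m^\star)=c_\delta$, collaboration can be made harmless for classes larger than $m^\star$, and not for classes smaller by a constant factor. The reason is that a large enough minority is visible in the aggregate of the other agents' data before any one of its members can be identified.

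After reviewing earlier work (Section 2) and fixing the model (Section 3), we describe the algorithm in Section 4. The matching bounds are stated in Section 5. Section 6 covers expected times, and Section 7 lists remaining questions.

## 2 Related Work

The closest work is that of Asadi et al. (2022). Galante et al. (2025) reduce its per-agent cost using sparse communication graphs, and Stanković (2026) adds estimated variances and higher moments to the class test. Neither gives a lower bound on the delay caused by collaboration. Even et al. (2022) bound the achievable gain in terms of the number of similar agents.

Several multi-task methods fall back to the local rate, up to constant or logarithmic factors, when tasks differ (Duan and Wang, 2023; Labbi et al., 2026). Blanchard et al. (2024) and Chakraborty and Maity (2026) study the cost of unknown similarities at a fixed sample size, relative to an oracle. We compare with local estimation, along the whole trajectory, and obtain exact constants.

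That a gain at one parameter forces a loss nearby is the lesson of Hodges' superefficient estimator, quantified by Brown and Low (1996) and Duchi and Ruan (2018). Hjort and Fenstad (1992) found the limit law of the last time that a regular estimator makes an error of size $\epsilon$. Iterated logarithms of the gap or of time are unavoidable in sequential tests and confidence sequences (Farrell, 1964; Duchi and Haque, 2024). Our bounds contain neither: the iterated logarithm is that of the number of agents.

We borrow several ideas. The $\sqrt A$ scale and the second-moment method come from sparse signal detection (Ingster, 1997; Baraud, 2002; Donoho and Jin, 2004). Averaging likelihood ratios over many scales comes from adaptive testing (Spokoiny, 1996). Our algorithm limits its distance to the local average as in Efron and Morris (1971). It also uses products of the kind found in betting methods (Waudby-Smith and Ramdas, 2024). To our knowledge, the trade-off (1) is new, as is an algorithm attaining it with unknown and heterogeneous noise distributions.

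## 3 Problem Setting

An *instance* $\nu=(\nu_1,\dots,\nu_A)$ consists of $\sigma$-sub-Gaussian distributions with means $\mu_1,\dots,\mu_A$. The parameter $\sigma$ is known, and we rescale so that $\sigma=1$. At step $t$, each agent $l$ receives an independent sample $x_l^t\sim\nu_l$ and updates its running average $\bar x_l^t$. Agent $a$ then queries the running average of one other agent and outputs an estimate $\mu_a^t$. Its class and its gap are

$$\mathcal C_a=\{l:\mu_l=\mu_a\},\qquad \Delta_a=\min_{l\notin\mathcal C_a}|\mu_l-\mu_a|\in(0,\infty].$$

We fix a risk $\delta\in(0,1/2)$. An algorithm may be randomized and may depend on $A$ and $\delta$. Like ColME, it is given neither the instance nor the accuracy $\epsilon$.

**Definition 1 (Time complexity).** The *last error time* is $T_a(\epsilon)=\sup\{t\ge1:|\mu_a^t-\mu_a|>\epsilon\}$, with $\sup\emptyset=0$. The *time complexity* is

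$$\tau_a(\nu,\epsilon)=\inf\{\tau\ge0:\ \mathbb P_\nu(T_a(\epsilon)>\tau)\le\delta\}.$$

This is the PAC criterion of Asadi et al. (2022). Let $B$ be a standard Brownian motion and $\Xi=\max_{0\le z\le1}B_z^2$. Define $c_\delta$ by $\mathbb P(\Xi>c_\delta)=\delta$. By Lemma 1 below, local estimation has time complexity asymptotic to $c_\delta/\epsilon^2$ on unit-variance Gaussian data, and this is its worst case. We measure gains and losses against this value.

**Definition 2 (Speed-up and slowdown).** Let $\nu^0$ be the instance in which every distribution is $\mathcal N(0,1)$. An algorithm has *speed-up* $s$ if

$$\liminf_{\epsilon\to0}\epsilon^2\tau_a(\nu^0,\epsilon)\le c_\delta/s.$$

Its *slowdown* at class size $m$ is

$$\mathrm{slow}(m)=\limsup_{\epsilon\to0}\ \sup_{\nu:\,|\mathcal C_a|\ge m}\ \frac{\epsilon^2\tau_a(\nu,\epsilon)}{c_\delta}.$$

Local estimation has $\mathrm{slow}(m)=1$. ColME with Round-Robin queries and simple weighting has $\mathrm{slow}(m)=\infty$ for $m\le A/2$. To see this, take two balanced Gaussian classes at distance $4\epsilon$ and fix any $u>0$. The confidence intervals have width of order $\sqrt{\ln t/t}$. So at time $u/\epsilon^2$, both classes are still pooled with probability tending to one as $\epsilon\to0$.

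**Remark 1 (Unknown accuracy).** An algorithm that is told $\epsilon$ can simply switch to its local average at time $(1+\gamma)c_\delta/\epsilon^2$, for a small $\gamma>0$. The difficulty is to serve all accuracies with one trajectory.

## 4 Proposed Approach

The agent pools with its apparent neighbors only after checking that they look homogeneous as a group. We first define this check and then give the algorithm.

### 4.1 Main Concepts

The algorithm has a *level* $h\in[\ln\ln A,\,2\ln A]$, which determines the parameters

$$\kappa=h^{-1/4},\qquad r=2\lceil h^3\rceil,\qquad R=\sqrt{8\ln A},\qquad w=(1+2\kappa)\sqrt{2h},$$

$$\Lambda=\big\{\lambda\in\kappa\mathbb Z:\ 0<|\lambda|\le\min\{2\sqrt h,\ 10^{-3}\sqrt{\ln A}\}\big\},\qquad H_\lambda=\sqrt{2hA\,\psi(\lambda^2)}.$$

The *checkpoints* are $n_0=rA\lceil2/\kappa\rceil$ and $n_{j+1}=rA\lfloor(1+\kappa)n_j/(rA)\rfloor$. *Epoch* $j$ consists of the times $n_j+A\le t<n_{j+1}+A$. Since $rA\le\kappa n_j/2$, we have

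$$n_{j+1}\ge(1+\kappa/2)n_j,\qquad\text{and}\qquad n_j\le t\le(1+2\kappa)n_j\ \text{ in epoch } j. \tag{2}$$

**Definition 3 (Block averages).** At a checkpoint $n$, split $x_l^{l+1},\dots,x_l^{l+n}$ into $r$ consecutive blocks of equal length. Let $Y_{l,i}$ be $\sqrt n$ times the average of block $i$, and let $Y_l=\frac1r\sum_iY_{l,i}$.

If agent $l$ is queried at times $l,l+A,l+2A,\dots$, then each block sum is a difference of two known running sums. All block averages are therefore available at time $n+A$.

**Definition 4 (Audit).** Let $\widehat{\mathcal C}=\{l:|Y_l-Y_a|\le2R\}$, let $\bar Y$ be the average of $Y_l$ over $\widehat{\mathcal C}$, and let

$$S_\lambda=\sum_{l\in\widehat{\mathcal C}}\Big[\prod_{i=1}^r\Big(1+\frac\lambda r(Y_{l,i}-\bar Y)\Big)-1\Big].$$

The audit is *passed* if both of the following hold:

- no agent $l$ has $2R<|Y_l-Y_a|\le6R$;
- $S_\lambda\le(1+2\kappa)H_\lambda$ for every $\lambda\in\Lambda$.

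With high probability, the first condition forces $\widehat{\mathcal C}$ to equal a deterministic set, which removes selection bias. To understand the second, replace $\bar Y$ by a constant $c$. By independence of the blocks, the product then has expectation exactly $(1+\lambda(\sqrt n\mu_l-c)/r)^r$, whatever the noise distribution. This is a convex function of $\mu_l$, so the signal of a displaced class cannot be cancelled by the other agents.

### 4.2 Algorithm

**Algorithm 1 (AuditPool, for agent $a$).** At each time $t=1,2,\dots$:

1. **Perceive.** Receive $x_a^t$ and update $\bar x_a^t$.
2. **Query.** Query the agent $l\equiv t\pmod A$, unless $l=a$. If $t=n_j+A$, run the audit for checkpoint $n_j$.
3. **Estimate.** If $t$ lies in an epoch $j$ whose audit was passed, output the point of $[\bar x_a^t-w/\sqrt t,\ \bar x_a^t+w/\sqrt t]$ closest to $\bar Y/\sqrt{n_j}$. Otherwise output $\bar x_a^t$.

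No decision is permanent: a failed audit affects only its own epoch.

### 4.3 Baselines

**Local estimation.** We write $T^{\rm loc}(\epsilon)$ for the last error time of $\bar x_a^t$.

**Oracle pooling.** We write $T^{\rm or}(\epsilon)$ for the last $n$ at which the average of $\{x_l^{l+i}:l\in\mathcal C_a,\ 1\le i\le n\}$ differs from $\mu_a$ by more than $\epsilon$.

## 5 Theoretical Analysis

We state the lower bound and then the guarantees of AuditPool, deferring proofs to the appendix. Throughout, $\beta,\gamma\in(0,1)$ are fixed. The phrase "for large $A$" and all $o(1)$ terms depend only on $\delta,\beta,\gamma$. We begin with a uniform version of the limit law of Hjort and Fenstad (1992).

**Lemma 1 (Running averages).** *Let $T(\epsilon)$ be the last error time of the running average of i.i.d. 1-sub-Gaussian variables.*

1. *For all $t>0$, $\mathbb P(T(\epsilon)\ge t)\le2e^{-t\epsilon^2/2}$.*
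2. *For all $u>0$, $\limsup_{\epsilon\to0}\sup\mathbb P(\epsilon^2T(\epsilon)>u)=\mathbb P(\Xi>u)$, where the supremum is over 1-sub-Gaussian laws. For the standard Gaussian law, $\epsilon^2T(\epsilon)$ converges in distribution to $\Xi$.*

The lemma covers both baselines. Indeed, $T^{\rm or}(\epsilon)$ equals $T(\sqrt{|\mathcal C_a|}\,\epsilon)$ for the variables $|\mathcal C_a|^{-1/2}\sum_{l\in\mathcal C_a}(x_l^{l+i}-\mu_a)$, $i\ge1$.

For the lower bound, we displace a small class and shift the other agents slightly in the opposite direction.

**Definition 5 (Planted class).** Let $b>0$ and $0<p\le1/2$. Let $V$ equal $b$ with probability $p$, and $-bp/(1-p)$ otherwise. Under $\mathbb Q_t$, set $\mu_a=b/\sqrt t$, draw each other mean independently as $V/\sqrt t$, and generate unit-variance Gaussian samples. Let $L_t$ be the likelihood ratio of $\mathbb Q_t$ to $\mathbb P_0=\mathbb P_{\nu^0}$ on the first $t$ samples of all agents. Finally, set

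$$I=b^2+\frac{Ap^2}{(1-p)^2}\,\psi(b^2).$$

**Lemma 2 (Likelihood ratios).** *For $t\le t'$ and $\alpha\in(0,1)$,*

$$\mathbb E_0[L_tL_{t'}]\le\exp\big(I\sqrt{t/t'}\big),\qquad \mathbb E_0[L_t^{1+\alpha}]\le\exp\Big(\frac{\alpha(1+\alpha)}2e^{pb^2}I\Big).$$

**Theorem 1 (Lower bound on the slowdown).** *For large $A$, every algorithm with speed-up $A^\beta$ satisfies*

$$\mathrm{slow}(m)\ge(1-\gamma)\,\frac{\rho(m)}{c_\delta}\qquad\text{for all }m\le m^\star.$$

*This holds even if the algorithm sees every sample of every agent as it arrives, and the instances are unit-variance Gaussian with at most two classes.*

The formula has a simple interpretation. Between times $1/(A^\beta\epsilon^2)$ and $1/\epsilon^2$, there are about $\ln A$ nearly independent time scales. An algorithm that is fast on $\nu^0$ must stay with the crowd at all of them. It can therefore leave only on evidence with log-likelihood ratio about $\ln\ln A$. A planted class supplies evidence about $I/2$, partly from the agent's own samples and partly from its classmates. Solving $I=2\ln\ln A$ for $b^2$, with $p=m/A$, gives $\rho(m)$ to first order.

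The next lemma shows that the audit extracts the classmates' evidence with the same constant, without a Gaussian assumption.

**Lemma 3 (Audit guarantees).** *For large $A$, the following hold for every level $h$, instance $\nu$ and checkpoint $n$.*

1. *If $\sqrt n\Delta_a>8R$, then with probability at least $1-e^{-(1+\kappa/2)h}$ the audit is passed and $\widehat{\mathcal C}=\mathcal C_a$.*
2. *Suppose that $\lambda\in\Lambda$ is positive and*

$$|\mathcal C_a|^2\,\psi(\lambda^2)\ge(1+\gamma)\,2hA. \tag{3}$$

*Then the probability that the audit is passed while $|\bar Y-\sqrt n\mu_a|>\lambda$ is at most $3e^{-\sqrt h/2}$.*

For a given $\epsilon$, only finitely many epochs matter. Summing over them lets us compare AuditPool with the baselines on the same samples.

**Lemma 4 (Comparison with the baselines).** *For large $A$, every $h$, every $\nu$ and every $\epsilon>0$, AuditPool satisfies the following.*

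1. *For all $u\in(0,1)$, $T_a(\epsilon)\le\max\{T^{\rm loc}(u\epsilon),\ w^2/((1-u)\epsilon)^2\}$.*
2. *Except with probability $e^{-(1+\kappa/4)h}\ln A$,*
$$T_a(\epsilon)\le\max\{(1+2\kappa)T^{\rm or}(\epsilon),\ (A\epsilon)^{-2},\ 600\ln A/\Delta_a^2,\ Ah^4\}.$$
3. *If a positive $\lambda\in\Lambda$ satisfies (3), then except with probability $e^{-\sqrt h/3}$,*
$$T_a(\epsilon)\le\max\{T^{\rm loc}(\epsilon),\ (1+2\kappa)\lambda^2/\epsilon^2\}.$$

**Theorem 2 (AuditPool time complexity).** *Take $h=\ln\ln A$. There is $\epsilon_0=\epsilon_0(\delta,\gamma)>0$ such that, for large $A$ and every instance,*

$$\tau_a(\nu,\epsilon)\le\max\Big\{\frac{(1+\gamma)c_\delta}{|\mathcal C_a|\epsilon^2},\ \frac{600\ln A}{\Delta_a^2},\ A(\ln\ln A)^4\Big\}\quad\text{for all }\epsilon>0, \tag{4}$$

$$\tau_a(\nu,\epsilon)\le(1+\gamma)\,\frac{\max\{c_\delta,\rho(|\mathcal C_a|)\}}{\epsilon^2}\quad\text{for all }\epsilon\le\epsilon_0. \tag{5}$$

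By (4), AuditPool has speed-up $A/(1+\gamma)$. Hence, among all algorithms with speed-up $A^\beta$, and uniformly in $m$,

$$\inf\ \max\{1,\mathrm{slow}(m)\}=(1+o(1))\max\{1,\rho(m)/c_\delta\}.$$

One algorithm attains this for all $m$ at once. The resulting regimes are as follows.

| Class size $m$ | Optimal $\max\{1,\mathrm{slow}(m)\}$, to first order |
|---|---|
| $m\le\sqrt A/\ln A$ | $2\ln\ln A/c_\delta$ |
| $m=\sqrt A/(\ln A)^u$, with $0<u<1$ | $2u\ln\ln A/c_\delta$ |
| $m=u\,m^\star$, with $0<u<1$ | $\psi^{-1}(\psi(c_\delta)/u^2)/c_\delta>1$ |
| $m\ge m^\star$ | $1$ |

The price does not depend on $\beta$. Settling for a speed-up of $A^{0.01}$ instead of $A$ gives small classes no additional protection to first order.

**Remark 2 (Comparison with ColME).** The guarantee of Asadi et al. (2022) has the same three kinds of terms as (4). Ours removes a factor of order $\ln(A/\epsilon)$ from the first term and the logarithmic dependence on $1/\Delta_a$ from the second. Our third term exceeds theirs by the factor $(\ln\ln A)^4$. The gap-free bound (5) has no counterpart for ColME.

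## 6 Extension to Expected Convergence Time

The experiments of Asadi et al. (2022) report average convergence times. Under this criterion, a rare but late error is expensive, so the price of collaboration is higher.

Define the *mean speed-up* and the *mean slowdown* $\overline{\mathrm{slow}}(m)$ as in Definition 2, with $\tau_a$ replaced by $\mathbb E\,T_a(\epsilon)$ and $c_\delta$ by $\bar c=\mathbb E\,\Xi$. Let

$$\bar\rho(m)=\psi^{-1}\big(A\ln A/m^2\big).$$

**Theorem 3 (Expected times).** *There is a universal constant $C$ such that the following hold for large $A$.*

1. *Every algorithm with mean speed-up $A^\beta$ satisfies $\overline{\mathrm{slow}}(m)\ge\beta\bar\rho(m)/C$ for all $m\le\sqrt{A\ln A}$.*
2. *AuditPool with $h=2\ln A$ satisfies $\overline{\mathrm{slow}}(m)\le1+\gamma+C\bar\rho(m)$ for all $m$. Moreover, for all $\nu$ and $\epsilon$,*

$$\mathbb E\,T_a(\epsilon)\le\frac{(1+\gamma)\bar c}{|\mathcal C_a|\epsilon^2}+\frac{600\ln A}{\Delta_a^2}+2Ah^4.$$

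Collaboration is thus harmless in expectation for $m\gg\sqrt{A\ln A}$. Below this size, the optimal slowdown has order $\ln(2+A\ln A/m^2)$. In particular, it has order $\ln A$ for classes of size $A^{0.49}$.

## 7 Conclusion

We have determined the slowdown that a collaborative speed-up imposes on a class of any given size. A conservative algorithm needs no knowledge of the gaps, but it can fully protect only classes above the threshold $m^\star$. Several questions remain.

**Moderate populations.** Our results are asymptotic in $A$ at fixed $\delta$, and the error terms vanish very slowly. The parameters were chosen for the proofs, and we have not tested the algorithm experimentally. A practical version would need finite-sample calibration.

**Constants in expectation.** Theorem 3 determines the mean slowdown of small classes only up to a constant factor.

**Small variances.** Our benchmark is the local time at variance $\sigma^2$. Matching the local time of an agent whose true variance is much smaller would require an audit that adapts to variances.

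## Appendix A: Proof of Lemma 1

Let $W_n$ be the centered partial sums. The process $\exp(\epsilon W_n-n\epsilon^2/2)$ is a nonnegative supermartingale. It exceeds $e^{t\epsilon^2/2}$ whenever $W_n>n\epsilon$ with $n\ge t$. Ville's inequality, applied to both signs, proves part 1.

For part 2, take any sequence of laws and of accuracies $\epsilon\to0$. Pass to a subsequence along which the variances converge to some $v\le1$. The fourth moments are bounded, so Donsker's theorem for triangular arrays shows that $z\mapsto\epsilon W_{\lfloor z/\epsilon^2\rfloor}$ converges in law to $\sqrt vB$ on compact intervals. When $v=0$, this follows from Kolmogorov's inequality.

By part 1, the indices $n\ge u'/\epsilon^2$ contribute probability at most $2e^{-u'/2}$. Letting $u'\to\infty$ gives

$$\mathbb P(\epsilon^2T(\epsilon)>u)\to\mathbb P\Big(\sqrt v\sup_{z\ge u}|B_z|/z>1\Big)=\mathbb P(v\,\Xi>u),$$

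where the equality uses time inversion and scaling. The limit is largest for $v=1$, which is the Gaussian case. ∎

We note two facts for later use. The distribution function of $\Xi$ is continuous and strictly increasing on $(0,\infty)$. Also, integrating over $u$ and applying the reverse Fatou lemma yields

$$\epsilon^2\,\mathbb E\,T(\epsilon)\le4,\qquad \limsup_{\epsilon\to0}\ \sup\ \epsilon^2\,\mathbb E\,T(\epsilon)\le\bar c. \tag{6}$$

## Appendix B: Proof of Theorem 1

Here and below, we use that $\psi(x)/x^2$ increases on $(0,\infty)$. In particular, $\psi(ux)\le u\psi(x)$ for $0\le u\le1$, and $\psi(ux)\ge u^2\psi(x)$ for $u\ge1$.

**Proof of Lemma 2.** Let $X_l^t=\sqrt t\,\bar x_l^t$ and $f(z)=\mathbb E\,e^{Vz-V^2/2}$. Then

$$L_t=e^{bX_a^t-b^2/2}\prod_{l\ne a}f(X_l^t).$$

Under $\mathbb P_0$, the variables $X_l^t$ and $X_l^{t'}$ are jointly Gaussian, with unit variances and correlation $\omega=\sqrt{t/t'}$. We have $\mathbb EV=0$ and $|\mathbb EV^q|\le b^qp/(1-p)$ for $q\ge2$. With $V'$ an independent copy of $V$,

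$$\mathbb E_0[f(X_l^t)f(X_l^{t'})]=\mathbb E\,e^{\omega VV'}=\sum_{q\ge0}\frac{\omega^q(\mathbb EV^q)^2}{q!}\le1+\frac{p^2}{(1-p)^2}\psi(\omega b^2). \tag{7}$$

Agent $a$ contributes the factor $e^{\omega b^2}$. Multiplying over agents and using $\psi(\omega b^2)\le\omega\psi(b^2)$ proves the first bound.

By Jensen's inequality, $f\ge e^{-\mathbb EV^2/2}\ge e^{-pb^2}$. Taylor's theorem therefore gives

$$f^{1+\alpha}\le1+(1+\alpha)(f-1)+\tfrac12\alpha(1+\alpha)e^{pb^2}(f-1)^2.$$

Take expectations, using $\mathbb E_0f(X_l^t)=1$ and (7) with $\omega=1$. Agent $a$ contributes $e^{\alpha(1+\alpha)b^2/2}$. Multiplying over agents proves the second bound. ∎

**Proof of Theorem 1.** Write $h=\ln\ln A$ and $s=A^\beta$. The function $\mathrm{slow}$ is nonincreasing, and $\rho(m)=2h$ for $m\le\lceil A^{1/4}\rceil$. We may thus assume $A^{1/4}\le m\le m^\star$. Set

$$\rho=\rho(m)\in[c_\delta,2h],\qquad b^2=(1-\gamma/2)\rho,\qquad p=(m+m^{2/3})/A.$$

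Then $p=o(1)$ and $pb^2=o(1)$. By Chebyshev's inequality,

$$\mathbb Q_t(|\mathcal C_a|<m)\le2m^{-1/3}=o(1). \tag{8}$$

*Step 1: bounding the information.* By (1), $Ap^2(1-p)^{-2}\psi(\rho)\le(2+o(1))h$. If $\rho\le\gamma h/4$, this gives

$$I\le\gamma h/4+(1-\gamma/2)(2+o(1))h.$$

If $\rho>\gamma h/4$, then $\psi(b^2)/\psi(\rho)=o(1)$, so $I\le(2-\gamma+o(1))h$. In both cases, $I\le2(1-3\alpha)h$ with $\alpha=\gamma/12$.

*Step 2: mixing over scales.* Let $u=\lceil h^2\rceil$ and $J=\lfloor\ln s/(4\ln u)\rfloor$. For any positive integer $t_0$, put

$$t_j=t_0u^{2j},\qquad \bar L=\frac1J\sum_{j=1}^JL_{t_j},\qquad \tilde L_j=L_{t_j}\mathbf 1\{L_{t_j}\le e^{(1-\alpha)h}\}.$$

Since $(1+\alpha)(1-3\alpha)\le1-2\alpha$, Lemma 2 and Step 1 give

$$\mathbb E_0[L_{t_j}-\tilde L_j]\le e^{-\alpha(1-\alpha)h}\,\mathbb E_0L_{t_j}^{1+\alpha}\le e^{-(\alpha^2-o(1))h}=o(1).$$

Moreover, $\mathbb E_0\tilde L_j^2\le e^{(1-\alpha)h}=(\ln A)^{1-\alpha}=o(J)$. For $i\ne j$, Lemma 2 gives $\mathbb E_0[\tilde L_i\tilde L_j]\le e^{I/u}\le e^{2/h}$. The average of the $\tilde L_j$ therefore has mean $1-o(1)$ and second moment at most $1+o(1)$. It follows that

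$$\mathbb E_0|\bar L-1|=o(1),\quad\text{uniformly in }t_0. \tag{9}$$

*Step 3: using the algorithm as a test.* Fix a large $A$ and suppose that $\mathrm{slow}(m)<(1-\gamma)\rho/c_\delta$. By the speed-up assumption, there are arbitrarily small $\epsilon$ with

$$\tau_a(\nu^0,\epsilon)<t_0:=\lceil2c_\delta/(s\epsilon^2)\rceil.$$

Let $\mathcal B_j=\{|\mu_a^{t_j}|>\epsilon\}$ and $\mathcal B=\bigcup_{j=1}^J\mathcal B_j$. Then $\mathbb P_0(\mathcal B)\le\delta$.

Since $u^{2J}\le\sqrt s$, we have $t_j\epsilon^2\le3c_\delta/\sqrt s=o(1)$ for small $\epsilon$. Hence $\epsilon_j=b/\sqrt{t_j}-2\epsilon$ is positive, and

$$t_j\epsilon_j^2=(1-o(1))b^2>(1-\gamma)\rho.$$

All the $\epsilon_j$ tend to zero with $\epsilon$. For small enough $\epsilon$, the assumption on the slowdown thus gives $\tau_a(\nu,\epsilon_j)<t_j$ for every $j$ and every instance with $|\mathcal C_a|\ge m$.

Under $\mathbb Q_{t_j}$, an error of at most $\epsilon_j$ at time $t_j$ implies $\mathcal B_j$. By (8), $\mathbb Q_{t_j}(\mathcal B_j)\ge1-\delta-o(1)$. The event $\mathcal B_j$ depends only on the first $t_j$ samples of each agent and on the algorithm's independent randomness. Therefore, by (9),

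$$1-\delta-o(1)\le\frac1J\sum_{j=1}^J\mathbb E_0[L_{t_j}\mathbf 1_{\mathcal B_j}]\le\mathbb E_0[\bar L\,\mathbf 1_{\mathcal B}]\le\delta+o(1).$$

This contradicts $\delta<1/2$. ∎

## Appendix C: Proof of Lemma 3

Write $\theta_l=\sqrt n\mu_l$, $Z_{l,i}=Y_{l,i}-\theta_l$ and $Z_l=Y_l-\theta_l$. The $Z_{l,i}$ are independent, centered and $\sqrt r$-sub-Gaussian. The $Z_l$ are 1-sub-Gaussian. Since $\psi(\kappa^2)\ge\kappa^4/2$, we have $H_\lambda\ge\sqrt A$ for all $\lambda\in\Lambda$.

*Step 1: a deterministic candidate set.* Let $\mathcal C^*=\{l:|\theta_l-\theta_a|\le4R\}$ and $N=|\mathcal C^*|$. If all $|Z_l|\le R$, then

$$\widehat{\mathcal C}\subseteq\mathcal C^*\subseteq\{l:|Y_l-Y_a|\le6R\}.$$

In that case, the first condition of the audit implies $\widehat{\mathcal C}=\mathcal C^*$. We therefore analyze the statistic $S_\lambda^*$ obtained by using $\mathcal C^*$ in place of $\widehat{\mathcal C}$, both in the sum and in $\bar Y$.

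From now on, sums over $l$ range over $\mathcal C^*$. Let $\bar\theta$ and $\bar Z$ be the averages of $\theta_l$ and $Z_l$ over this set, and put

$$d_l=\theta_l-\bar\theta,\qquad D=\sum_ld_l^2,\qquad y_l=d_l-\bar Z.$$

Then $|d_l|\le8R$, $\sum_ly_l^2\ge D$ and $\sum_l(y_l+Z_l)=0$.

*Step 2: the signal function.* Let $G(u)=(1+u/r)^r-1-u$. We have $G(0)=G'(0)=0$ and $G''(u)=(1-1/r)(1+u/r)^{r-2}$. Since $r$ is even, $G$ is convex. Its second derivative satisfies:

- $G''(u)\le e^{|u|}$ for all $u$;
- $G''(u)\ge1/e$ for $|u|\le1$;
- $G''(u)\ge(1-o(1))e^u$ for $0\le u\le4h$, because $h^2/r\to0$.

Integrating twice, and using convexity for the lower bound when $|u|>1$, we get

$$\frac{u^2}{6(1+|u|)}\le G(u)\le u^2e^{|u|}\ \text{ on }\mathbb R,\qquad G(u)\ge(1-o(1))\psi(u)\ \text{ on }[0,4h]. \tag{10}$$

*Step 3: expanding the statistic.* Fix $\lambda\in\Lambda$ and let $\xi_{l,i}=\lambda Z_{l,i}/r$. Define the variables $U_{l,q}$ by the polynomial identity

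$$\prod_{i=1}^r\Big(1+\frac{\lambda y}r+\xi_{l,i}\Big)-1-\lambda(y+Z_l)=G(\lambda y)+\sum_{q=0}^rU_{l,q}\,y^q.$$

They are centered and independent across $l$. The variable $U_{l,0}$ is the sum of the products $\prod_{i\in K}\xi_{l,i}$ over sets $K$ with $|K|\ge2$. These products are orthogonal, so

$$\mathbb EU_{l,0}^2\le\sum_{q\ge2}\binom rq(\lambda^2/r)^q\le\psi(\lambda^2). \tag{11}$$

Substitute $y=y_l$, sum over $l$, and expand $(d_l-\bar Z)^q$. If $|\bar Z|\le R/\sqrt N$, this gives

$$\Big|S_\lambda^*-\sum_lG(\lambda y_l)-\sum_lU_{l,0}\Big|\le M_\lambda:=\sum_{q=1}^r\sum_{k=0}^q\binom qk\Big(\frac R{\sqrt N}\Big)^{q-k}\Big|\sum_ld_l^kU_{l,q}\Big|. \tag{12}$$

*Step 4: bounding the remainder.* Let $\|\cdot\|$ denote the $L^{48}$ norm. The variable $\xi_{l,i}$ is centered and sub-Gaussian with variance proxy $\lambda^2/r=o(1)$. By the binomial theorem,

$$\mathbb E(1+\xi_{l,i})^{48}\le1+\Big(\binom{48}2+o(1)\Big)\frac{\lambda^2}r,$$

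and hence $\|1+\xi_{l,i}\|\le e^{24\lambda^2/r}$.

For $q\ge1$, $U_{l,q}$ is the centered version of $(\lambda/r)^q\sum_{|K|=r-q}\prod_{i\in K}(1+\xi_{l,i})$. By independence,

$$\|U_{l,q}\|\le2e^{24\lambda^2}|\lambda|^q/q!\quad(q\ge1),\qquad \|U_{l,0}\|\le e^{24\lambda^2}+1+O(|\lambda|)\le A^{1/32}.$$

The Marcinkiewicz–Zygmund inequality gives $\|\sum_lX_l\|\le C(\sum_l\|X_l\|^2)^{1/2}$ for independent centered variables. We apply it to each inner sum of (12). Treating $k=0$ and $k\ge1$ separately, we have for $q\ge1$

$$\Big(\frac R{\sqrt N}\Big)^{q-k}\Big(\sum_ld_l^{2k}\Big)^{1/2}\le R^{q-k}(8R)^k(1+\sqrt D).$$

Consequently,

$$\|M_\lambda\|\le2Ce^{24\lambda^2+9R|\lambda|}(1+\sqrt D)\le A^{1/32}(1+\sqrt D).$$

The last step holds because $|\lambda|\le10^{-3}\sqrt{\ln A}$ makes the exponent at most $0.026\ln A$.

Let $E$ be the event on which:

- $|Z_l|\le R$ for all $A$ agents, and $|\bar Z|\le R/\sqrt N$;
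- for all $\lambda\in\Lambda$, $M_\lambda\le A^{1/8}(1+\sqrt D)$ and $\max_l|U_{l,0}|\le A^{1/8}$.

Sub-Gaussian tail bounds and Markov's inequality for the 48th moment give

$$\mathbb P(E^c)\le2A^{-3}+2A^{-4}+|\Lambda|(A^{-9/2}+A^{-7/2})\le3A^{-3}\le3e^{-3h/2}.$$

*Step 5: the main noise term.* Bernstein's inequality (Boucheron et al., 2013, Chapter 2) states that independent variables $X_l\le c$ satisfy

$$\mathbb P\Big(\sum_l(X_l-\mathbb EX_l)\ge x\Big)\le\exp\Big(-\frac{x^2}{2\sum_l\mathbb EX_l^2+2cx/3}\Big).$$

Apply it to $X_l=\min\{\pm U_{l,0},A^{1/8}\}$, which has nonpositive mean. By (11) and $H_\lambda\ge\sqrt A$, for either sign and $0<u\le2$,

$$\mathbb P\Big(E\cap\Big\{\pm\sum_lU_{l,0}>uH_\lambda\Big\}\Big)\le e^{-u^2h/(1+\kappa)}. \tag{13}$$

*Step 6: proof of part 1.* Suppose that $\sqrt n\Delta_a>8R$ and that $E$ holds. Then the first condition of the audit holds, $\widehat{\mathcal C}=\mathcal C^*=\mathcal C_a$, and $D=0$. By (10),

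$$\sum_lG(\lambda y_l)=NG(-\lambda\bar Z)\le\lambda^2R^2e^{|\lambda|R}\le A^{1/8}.$$

So (12) gives $S_\lambda\le\sum_lU_{l,0}+2A^{1/8}\le\sum_lU_{l,0}+\kappa H_\lambda$. Use (13) with $u=1+\kappa$, together with $|\Lambda|\le4h^{3/4}$. The failure probability is at most

$$4h^{3/4}e^{-(1+\kappa)h}+3e^{-3h/2}\le e^{-(1+\kappa/2)h}.$$

*Step 7: proof of part 2.* Suppose that $E$ holds and that $\sum_lU_{l,0}\ge-\kappa H_\lambda$ for both parameters $\lambda$ and $-\lambda$. By (13), this fails with probability at most $3e^{-\sqrt h/2}$.

Assume also that the audit is passed and $|\bar Y-\theta_a|>\lambda$. By Step 1, $\widehat{\mathcal C}=\mathcal C^*$, so $y_l=\theta_a-\bar Y$ for all $l\in\mathcal C_a$. Choose $\lambda'\in\{\lambda,-\lambda\}$ with $\lambda'y_a>\lambda^2$, and let $\Gamma=\sum_lG(\lambda'y_l)$.

We bound $\Gamma$ from below in two ways. First, $G$ is nonnegative and increases on $[0,\infty)$, so (3) and (10) give

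$$\Gamma\ge|\mathcal C_a|\,G(\lambda^2)\ge(1-o(1))\sqrt{1+\gamma}\,H_\lambda.$$

Second, $|y_l|\le9R$, so (10) gives

$$\Gamma\ge\frac{\kappa^2D}{6(1+9R\lambda)}\ge\frac D{\ln^2A}.$$

Use the first bound on $(1-\kappa)\Gamma$ and the second on $\kappa\Gamma$. Then (12) yields

$$S_{\lambda'}\ge\big(\sqrt{1+\gamma}-o(1)\big)H_\lambda+\frac{\kappa D}{\ln^2A}-A^{1/8}(1+\sqrt D).$$

Whatever the value of $D$, the last two terms sum to at least $-A^{1/8}-A^{1/4}\ln^2A/(4\kappa)=-o(H_\lambda)$. Hence $S_{\lambda'}>(1+2\kappa)H_{\lambda'}$, contradicting the assumption that the audit is passed. ∎

## Appendix D: Proof of Theorem 2

**Proof of Lemma 4.** Part 1 follows from $|\mu_a^t-\bar x_a^t|\le w/\sqrt t$.

Let $t^*=4w^2/\epsilon^2$. By part 1 with $u=1/2$ and Lemma 1, no error occurs after $t^*$, except with probability $2e^{-w^2/2}\le2e^{-(1+2\kappa)h}$. It remains to treat the times $t\le t^*$. By (2), an interval $[t',t^*]$ meets $O(1+\kappa^{-1}\ln(t^*/t'))$ epochs.

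For part 2, let $t'=\max\{(A\epsilon)^{-2},\,600\ln A/\Delta_a^2,\,Ah^4\}$, which exceeds $n_0+A$. The interval $[t',t^*]$ meets $O(\kappa^{-1}\ln A)$ epochs. Each of them satisfies $\sqrt{n_j}\Delta_a>8R$, since $600/(1+2\kappa)>512$. In each such epoch, we require two things:

- The audit is passed with $\widehat{\mathcal C}=\mathcal C_a$. By Lemma 3, this fails with probability at most $e^{-(1+\kappa/2)h}$.
- $|\bar x_a^t-\mu_a|\le w/\sqrt t$ throughout the epoch. By Lemma 1 and (2), this fails with probability at most $2e^{-w^2/(2+4\kappa)}=2e^{-(1+2\kappa)h}$.

The total failure probability is at most $e^{-(1+\kappa/4)h}\ln A$. When both requirements hold, the interval in the Estimate step contains $\mu_a$. The error of $\mu_a^t$ is then at most that of $\bar Y/\sqrt{n_j}$, which is the oracle average at index $n_j$. If $t>(1+2\kappa)T^{\rm or}(\epsilon)$, then $n_j>T^{\rm or}(\epsilon)$, so this error is at most $\epsilon$.

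For part 3, let $t'=(1+2\kappa)\lambda^2/\epsilon^2$. Since $\lambda\ge\kappa$, the interval $[t',t^*]$ meets $O(\kappa^{-1}\ln h)$ epochs. Apply part 2 of Lemma 3 to each of them. The total failure probability is at most $e^{-\sqrt h/3}$.

Outside the failure event, take $t\in[t',t^*]$ with $t>T^{\rm loc}(\epsilon)$, so that $\bar x_a^t$ is within $\epsilon$ of $\mu_a$. Either $\mu_a^t=\bar x_a^t$, or the audit was passed and $\mu_a^t$ lies between $\bar x_a^t$ and $\bar Y/\sqrt{n_j}$. In the second case, $|\bar Y/\sqrt{n_j}-\mu_a|\le\lambda/\sqrt{n_j}\le\epsilon$. In both cases, $|\mu_a^t-\mu_a|\le\epsilon$. ∎

**Proof of Theorem 2.** Let $k=|\mathcal C_a|$. For $h=\ln\ln A$, both exceptional probabilities in Lemma 4 are $o(1)$. By Lemma 1, there are $\delta'<\delta$ and $\epsilon_0>0$, depending only on $\delta$ and $\gamma$, such that for every 1-sub-Gaussian law,

$$\mathbb P\big(\epsilon^2T(\epsilon)>(1+\gamma/2)c_\delta\big)\le\delta'\qquad\text{for all }\epsilon\le\epsilon_0. \tag{14}$$

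To prove (4), use part 2 of Lemma 4 and note that $(A\epsilon)^{-2}\le c_\delta/(k\epsilon^2)$. If $\sqrt k\epsilon\le\epsilon_0$, apply (14) to $T^{\rm or}$. Otherwise, Lemma 1 gives $\mathbb P(T^{\rm or}(\epsilon)\ge A)\le2e^{-A\epsilon_0^2/2}=o(1)$. In either case, $T_a(\epsilon)$ exceeds the right side of (4) with probability at most $\delta'+o(1)\le\delta$.

To prove (5), let $x=\max\{c_\delta,\rho(k)\}\le2h$. Suppose first that $\rho(k)=2h$. Apply part 1 of Lemma 4 with $u=\gamma/8$. We have $w^2/(1-u)^2\le(1+\gamma)2h$ and

$$\mathbb P\big(T^{\rm loc}(u\epsilon)\ge2h/\epsilon^2\big)\le2e^{-u^2h}=o(1),$$

which proves (5) in this case.

Otherwise, $k^2\psi(x)\ge2hA$. Let $\lambda$ be the least positive multiple of $\kappa$ with $\lambda^2\ge(1+\gamma/2)x$. Then $\lambda\le\sqrt{3h}+\kappa$, so $\lambda\in\Lambda$. Condition (3) holds with $\gamma/2$ in place of $\gamma$. Since $x\ge c_\delta$, we also have $(1+2\kappa)\lambda^2\le(1+\gamma)x$. Part 3 of Lemma 4 and (14) now give (5). ∎

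## Appendix E: Proof of Theorem 3

**Part 1.** For $m\le\sqrt{A\ln A}$, we have $1\le\bar\rho(m)\le2\ln A$. Also, $\bar\rho(\lceil A^{1/4}\rceil)\ge\frac12\ln A$. At the cost of a factor 4, we may therefore assume $m\ge A^{1/4}$.

Set $s=A^\beta$, $p=(m+m^{2/3})/A$ and $b^2=\beta\bar\rho(m)/8$. Then (8) holds, and

$$I\le\tfrac\beta4\ln A+(1+o(1))\tfrac\beta8\ln A\le\tfrac12\ln s.$$

Take an arbitrarily small $\epsilon$ with $\mathbb E_0T_a(\epsilon)\le2\bar c/(s\epsilon^2)$. Let $t=\lfloor b^2/(9\epsilon^2)\rfloor\ge b^2/(10\epsilon^2)$ and $\mathcal B=\{|\mu_a^t|>\epsilon\}$. Markov's inequality gives $\mathbb P_0(\mathcal B)\le20\bar c/(sb^2)$. By the Cauchy–Schwarz inequality and Lemma 2,

$$\mathbb Q_t(\mathcal B)\le\big(e^I\,\mathbb P_0(\mathcal B)\big)^{1/2}=o(1).$$

Under $\mathbb Q_t$ we have $\mu_a\ge3\epsilon$, so $T_a(\epsilon)\ge t$ outside $\mathcal B$. By (8), some instance with $|\mathcal C_a|\ge m$ has $\mathbb P_\nu(T_a(\epsilon)\ge t)\ge1/2$. On this instance, $\epsilon^2\,\mathbb E\,T_a(\epsilon)\ge b^2/20$. This proves part 1.

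**Part 2.** By part 1 of Lemma 4 and Lemma 1, the variable $\epsilon^2T_a(\epsilon)$ has $L^4$ norm $O(h)$. By Hölder's inequality, an event of probability $\pi$ contributes $O(h\pi^{3/4})$ to its expectation.

For $h=2\ln A$, the exceptional event in part 2 of Lemma 4 has probability at most $A^{-2}$. It therefore contributes $o(1/A)$. By (6),

$$\mathbb E\,T^{\rm or}(\epsilon)\le\frac{(1+\gamma/2)\bar c}{|\mathcal C_a|\epsilon^2}+C_\gamma$$

for a constant $C_\gamma$ depending only on $\gamma$. Bounding the maximum in Lemma 4 by a sum proves the bound on $\mathbb E\,T_a(\epsilon)$.

For the slowdown, let $\lambda$ be the least positive multiple of $\kappa$ with $\lambda^2\ge4\bar\rho(m)$. Then $m^2\psi(\lambda^2)\ge16A\ln A=8hA$, so (3) holds whenever $|\mathcal C_a|\ge m$.

If $\lambda\in\Lambda$, apply part 3 of Lemma 4. Its exceptional event contributes $O(he^{-\sqrt h/4})=o(1)$, so (6) gives

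$$\bar c\cdot\overline{\mathrm{slow}}(m)\le\bar c+(1+2\kappa)\big(8\bar\rho(m)+2\kappa^2\big)+o(1).$$

If $\lambda\notin\Lambda$, then $2\sqrt{\bar\rho(m)}+\kappa>10^{-3}\sqrt{\ln A}$, so $h=O(\bar\rho(m))$. The $L^4$ bound then gives $\overline{\mathrm{slow}}(m)=O(\bar\rho(m))$. ∎
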